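# THE MEMORY NEEDED TO TRACK A GROWING REGRESSION AT A SINGLE POINT

Claude

*Autonomous unpublished manuscript*

## Summary

Consider the model $Y_n=t_n(X_n)R(X_n)+Z_n$ on $[0,1]^d$, with a design density bounded away from zero and infinity and noise of finite variance. The unknown shape $R$ is Hölder of order $\beta=\alpha d$. The unknown gains $t_n$ uniformly approach numbers $c_n\asymp n^q$ whose increments are $O(n^{-p})$, where $p,q>0$. The value $t_n(x)R(x)$ at one given point is to be tracked by a recursive estimate that keeps $O(n^m\log n)$ bits. We show that the critical growth exponent is
$$q^*=\min\{\alpha,\ \alpha m+p\max(\alpha,1/2)\}.$$
For $q>q^*$ no such estimate is weakly consistent for all these models. For $q<q^*$ an explicit estimate, which uses $\beta,p,q$, is strongly consistent, and we find the best possible exponent of the error.

*Key words and phrases:* Time-varying regression, recursive estimation, bounded memory, lower bound, Fisher information.

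## 1. Introduction

Independent pairs $(X_n,Y_n)$ arrive one at a time and obey
$$Y_n=R_n(X_n)+Z_n,\qquad R_n(y)=t_n(y)R(y),\tag{1}$$
where $t_n$ is uniformly close to a number $c_n$. An estimate $\hat R_n$ *tracks* the regression at $x$ if $\hat R_n-R_n(x)\to0$.

Greblicki, Rutkowska and Rutkowski [9] showed that tracking is possible even when $c_n\to\infty$. They combined an orthogonal series with the dynamic stochastic approximation of Dupač [7]. For gains of order $n^q$ with increments $O(n^{-p})$, their Theorems 3–5 need a step size $n^{-r}$ with $2q<r<p$, and hence
$$q<p/2.\tag{2}$$

We show that how far (2) can be relaxed depends on the memory of the estimate. Let $R$ be Hölder of order $\beta=\alpha d$, let $c_n\asymp n^q$, and assume the other conditions of Section 2. With enough memory, $q<\alpha$ suffices for every $p>0$. With $n^{o(1)}$ bits, tracking is impossible once $q>p\max(\alpha,1/2)$. So for $p/2<\alpha\le1/2$, condition (2) marks the exact limit for estimates with little memory. We find the whole curve between these extremes. The boundary case $q=q^*$ and subpolynomial factors in the rates are not settled.

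Memory matters, although only one number is estimated, because the gain has to be measured anew every $n^p$ steps. An observation helps with this only as far as the shape is known at its design point. The estimate must therefore store the shape at points other than $x$.

Further sufficient conditions for tracking were given by Rutkowski [14] and by Duda, Jaworski and Rutkowski [6]. Vogt [17] and Chen, Smetanina and Wu [2] study time-varying and multiplicative models in rescaled time, without a memory constraint. Zhang and Simon [19] and Quan and Lin [13] bound the memory needed to estimate a whole stationary regression function, where the output itself is large. Wu, Wang and Deng [18] bound the Fisher information of a finite memory in mean estimation. We know of no earlier memory lower bound for model (1).

Our main tool says that $S$ bits, spread over $K$ independent nuisance components, collect Fisher information at rate $O(S/K)$ per observation. The closest results concern particular discrete families: see Crouch et al. [3], Diakonikolas et al. [4], and [12]. Its two-party ingredient, inequality (13) below, is a simple relative of the bounds of Hadar et al. [10] and Girish et al. [8]. We need a version for general components, with an initial memory that depends on them arbitrarily, because it is applied at every resolution of the shape.

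Section 2 gives the assumptions and Section 3 the information inequality. The lower bound is Theorem 2 in Section 4. Section 5 contains the matching estimate and the resulting threshold, Theorems 3 and 4. Section 6 returns to the example of [9].

## 2. Preliminaries and assumptions

Fix $x\in[0,1]^d$. The $X_n$ are i.i.d. with density $f$ on $[0,1]^d$. The $Z_n$ are i.i.d. and independent of the $X_n$. We assume
$$0<\inf f\le\sup f<\infty,\qquad EZ_n=0,\qquad EZ_n^2<\infty,\tag{3}$$
$$R\in C^\beta([0,1]^d),\qquad \alpha=\beta/d>0,\tag{4}$$
$$c_n\asymp n^q,\qquad |c_{n+1}-c_n|=O(n^{-p}),\qquad p,q>0,\quad p+q\le1,\tag{5}$$
$$\Delta_n:=\sup_{i\ge n/4}\sup_y|t_i(y)-c_i|\to0.\tag{6}$$
Condition (4) means that the derivatives of order $\ell$, the largest integer below $\beta$, are Hölder of order $\beta-\ell$. The inequality $p+q\le1$ is forced by the rest of (5). Unlike [9], we bound $c_n$ from below and use a bounded domain, but we ask for no smoothness of $f$.

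An estimate has *memory order* $m\ge0$ if
$$M_n=\Phi_n(M_{n-1},X_n,Y_n),\qquad \hat R_n=\Psi_n(M_n),\tag{7}$$
where $M_0$ is constant and $M_n$ is a binary string of nonrandom length $O(n^m\log n)$. The Borel maps $\Phi_n,\Psi_n$ are arbitrary and may depend on $x,\beta,p,q$. Thus $m=0$ allows a fixed number of registers of polynomial range and precision. By $m=\infty$ we mean an arbitrary function of the first $n$ observations.

Define
$$\lambda=\min(1,2\alpha)\Big(\frac q\alpha-m\Big)^+,\quad \gamma_1=\frac{p-\lambda}3,\quad \gamma_2=\frac{\alpha-q}{2\alpha+1},\quad \gamma=\min(\gamma_1,\gamma_2).\tag{8}$$
Note that $0\le\lambda\le2q$. The number $n^\lambda$ will play the part of the noise variance seen by the memory when it measures the gain.

We write $\|\cdot\|$ for the $L_2(P)$ norm, and $|\cdot|$ for Euclidean norm, volume or cardinality. The letters $C,c$ denote positive constants that may change from line to line. A random vector $V$ is *$\sigma$-sub-Gaussian* if $Ee^{\langle u,V\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. Two known facts will be used.

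**LEMMA A** (cf. Barnes, Han and Özgür [1]). *If $V$ is $\sigma$-sub-Gaussian and $M$ takes at most $e^S$ values, then $E|E(V\mid M)|^2\le2\sigma^2S$.*

Indeed, Jensen's inequality with $u=E(V\mid M=z)/\sigma^2$ gives $|E(V\mid M=z)|^2\le-2\sigma^2\log P(M=z)$, and one averages over $z$.

**LEMMA B** (Dubhashi and Ranjan [5]). *Throw finitely many balls independently into boxes, and let $e_k$ indicate that box $k$ stays empty. If all $u_k$ have the same sign, then $E\exp(\sum u_ke_k)\le\prod E\exp(u_ke_k)$.*

## 3. The information kept by a finite memory

Let $\theta=(\theta_1,\dots,\theta_K)$ consist of independent random vectors, and let $W_1,\dots,W_T$ be conditionally independent given $\theta$. In this section we assume the following.

(a) Each $W_i$ has a label $\kappa(W_i)\in\{0,\dots,K\}$, and $P(\kappa(W_i)=k\mid\theta)=v\le1/2$ for every $k\ge1$. Given the label $k$, the law of $W_i$ depends on $\theta$ only through $\theta_k$, and not at all if $k=0$.

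(b) The variables $s_i=s_i(W_i,\theta)$ satisfy $|s_i|\le1$ and $E(s_i\mid W_i)=0$. On label $k\ge1$ they depend on $\theta$ only through $\theta_k$, and on label $0$ they vanish.

(c) Given $\theta$, the variable $M_0$ is independent of $(W_1,\dots,W_T)$, and $M_i=\Phi_i(M_{i-1},W_i)$. Each of $M_0,\dots,M_T$ takes at most $e^S$ values, where $S\ge1$.

We shall bound what $M_T$ reveals about
$$\Sigma=\sum_{i=1}^T\big(s_i-E(s_i\mid\theta)\big).$$
Constants in this section are absolute. Until Theorem 1 we suppose that $Tv\le1$.

We symmetrize by doubling the sample, as in Steinke and Zakynthinou [15]. Given $(\theta,M_0)$, draw independent copies $W_i^+,W_i^-$ of each $W_i$, and call the whole array $\mathbf W$. Take fair signs $b_i$ independent of everything else, and realize $W_i$ as $W_i^{b_i}$. Put $a_i=s_i(W_i^+,\theta)$. Then
$$E\Big(\sum_i b_ia_i\Bigm|\theta,M_0,W_1,\dots,W_T\Big)=\Sigma/2.\tag{9}$$

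Write $\kappa_i=\kappa(W_i^+)$ and $a_i'=a_i1\{\kappa(W_i^-)\ne\kappa_i\}$. Let $\omega=(1-v)^2$, so that $\omega^{-T}\le16$. For $k\ge1$ the variable
$$\chi_r(k)=\omega^{-1}1\{\kappa(W_r^+)\ne k,\ \kappa(W_r^-)\ne k\}$$
has mean one. Let $J$ be the set of $i$ such that $\kappa_i\ne0$ and no other point of $\mathbf W$ has label $\kappa_i$. Define
$$G=\sum_{i\in J}b_ia_i,\qquad \Gamma_j=\sum_{i\le j}b_ia_i'\Big(\prod_{r\le j,\,r\ne i}\chi_r(\kappa_i)-1\Big),$$
where terms with $\kappa_i=0$ are zero. Then
$$\sum_i b_ia_i=\omega^{1-T}G-\Gamma_T+\sum_i b_i(a_i-a_i'),\tag{10}$$
and the last sum has squared norm at most $Tv$.

**LEMMA 1.** *If $Tv\le1$, then*
$$\|E(\Gamma_T\mid\theta,M_0,M_T)\|^2\le CSTv.\tag{11}$$

**PROOF.** Work conditionally on $(\theta,M_0)$, so that the triples $(W_j^+,W_j^-,b_j)$ are independent. We have
$$\Gamma_j-\Gamma_{j-1}=\sum_{k=1}^K V_k(\chi_j(k)-1)+b_ja_j'U_{\kappa_j},\tag{12}$$
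where
$$V_k=\sum_{i<j:\ \kappa_i=k}b_ia_i'\prod_{r<j,\,r\ne i}\chi_r(k),\qquad U_k=\prod_{r<j}\chi_r(k)-1.$$

Each $V_k$ has at most one nonzero term, and different $k$ use different signs. Conditioning on $\mathbf W$ shows that $V$ is $16$-sub-Gaussian. Each $U_k$ is a centred multiple of an empty-box indicator, with range at most $16$. Split $u$ into its positive and negative parts and apply the Cauchy–Schwarz inequality, Lemma B and Hoeffding's lemma. This shows that $U$ is also $16$-sub-Gaussian. By Lemma A, the vectors $\bar V=E(V\mid M_{j-1})$ and $\bar U=E(U\mid M_{j-1})$ satisfy $E|\bar V|^2+E|\bar U|^2\le CS$.

Let $D_j$ be the right side of (12) with $\bar V,\bar U$ in place of $V,U$. Then
$$E(\Gamma_j\mid M_{j-1},W_j^+,W_j^-,b_j)=E(\Gamma_{j-1}\mid M_{j-1})+D_j,\qquad E(D_j\mid M_{j-1})=0.$$
The first part of $D_j$ is the centred version of $-\omega^{-1}\sum\bar V_k$, the sum running over the at most two nonzero labels seen at time $j$. Hence
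$$E(D_j^2\mid M_{j-1})\le Cv(|\bar V|^2+|\bar U|^2).$$
Since $M_j$ is a function of $M_{j-1}$ and the $j$th triple,
$$\|E(\Gamma_j\mid M_j)\|^2\le\|E(\Gamma_{j-1}\mid M_{j-1})\|^2+CSv.$$
Summation over $j$ gives (11). ∎

**LEMMA 2.** *We have*
$$\|E(G\mid\theta,M_0,M_T)\|^2\le8S,\tag{13}$$
$$\|E(G\mid M_T)\|^2\le2STv.\tag{14}$$

**PROOF.** By (a), the $\theta_k$ remain independent given $\mathbf W$. For $i\in J$, the conditional law of $\theta_{\kappa_i}$ is its law given $W_i^+$ alone. Therefore, given $\mathbf W$, the vector $a=(a_i)_{i\in J}$ has independent centred coordinates in $[-1,1]$.

For each possible value $z$ of $M_0$, let $F_z$ be the final state of the recursion started from $z$. It is a function of $\mathbf W$ and the signs. Put
$$\bar b_z=E\big((b_i)_{i\in J}\mid\mathbf W,F_z\big),\qquad H_z=E(\bar b_z\bar b_z^{\top}\mid\mathbf W).$$
The eigenvalues of $H_z$ lie in $[0,1]$ by Jensen's inequality, and $\operatorname{tr}H_z\le2S$ by Lemma A. The signs are independent of $(\mathbf W,\theta,M_0)$, so
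$$\|E(G\mid\mathbf W,\theta,M_0,M_T)\|^2=E\,a^\top H_{M_0}a\le E\max_z a^\top H_za.$$
Let $g$ be an independent standard normal vector. Conditionally on $\mathbf W$,
$$Ee^{a^\top H_za/4}=Ee^{\langle H_z^{1/2}g,a\rangle/\sqrt2}\le Ee^{g^\top H_zg/4}=\det(\mathrm{Id}-H_z/2)^{-1/2}\le e^{\operatorname{tr}H_z/2}\le e^S.$$
There are at most $e^S$ values of $z$. So the expected maximum is at most $4\log e^{2S}$, which proves (13).

Conditioning instead on $\mathbf W$, $M_0$ and all the signs gives
$$\|E(G\mid M_T)\|^2\le\sum_iE\big[1\{i\in J\}\,E(a_i\mid\mathbf W,M_0)^2\big].\tag{15}$$
Fix $i$ and condition on all the labels, which are independent of $(\theta,M_0)$. Let $L$ be the set of nonzero labels of the points other than $W_i^+$. If $i\in J$, then $\kappa_i=k$ for some $k\notin L\cup\{0\}$.

Adding $\theta_L=(\theta_l)_{l\in L}$ to the conditioning can only increase the second moment, and it makes the other points irrelevant. Since $E(a_i\mid W_i^+,\theta_L)=0$, Pinsker's inequality bounds that second moment by
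$$2I(\theta_k;M_0\mid W_i^+,\theta_L)\le2I(\theta_k,W_i^+;M_0\mid\theta_L)=2I(\theta_k;M_0\mid\theta_L),$$
where $I$ is mutual information. By independence of the components, $\sum_{k\notin L}I(\theta_k;M_0\mid\theta_L)\le S$. Finally, $\kappa_i$ is independent of $L$ and takes each value $k\ge1$ with probability $v$. Thus each term in (15) is at most $2Sv$. ∎

**THEOREM 1.** *Under (a)–(c), for every $T\ge1$,*
$$\|E(\Sigma\mid M_T)\|^2\le CSTv.$$

**PROOF.** For $Tv\le1$, combine (9), (10), (11) and (14). Using (13) in place of (14) gives also
$$\|E(\Sigma\mid\theta,M_0,M_T)\|^2\le CS\qquad(Tv\le1).\tag{16}$$

For $Tv>1$, cut time into at most $3Tv$ blocks of length at most $1/v$. Each block, with its initial state, satisfies (a)–(c). Condition on $\theta$ and on the states at all block boundaries. By the Markov property given $\theta$, the conditional mean of a block's part of $\Sigma$ depends only on $\theta$ and the states at the two ends of that block. These conditional means are martingale differences, and (16) bounds the squared norm of each by $CS$. Adding them completes the proof. ∎

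## 4. The lower bound

In this section $f\equiv1$, the noise is standard normal, and $t_n\equiv c_n$. We identify opposite faces of the unit cube.

Choose $\psi\in C^\infty(\mathbb R^d)$, supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\psi^2(y-k)=1$. Let $\xi_{jk}$ be independent standard normal variables, with $k$ taken modulo $2^j$. Define a random shape by
$$R=\sum_{j\ge3}2^{-j\beta}\xi_j,\qquad \xi_j(y)=\sum_{k\in\mathbb Z^d}\xi_{jk}\psi(2^jy-k).\tag{17}$$
For every $y$ the $\xi_j(y)$ are independent standard normal. Almost surely $\max_k|\xi_{jk}|=O(\sqrt j)$, and hence $R\in C^{\beta_0}$ for every $\beta_0<\beta$.

Given $n$, let $R^*$ be $R(x)$ clipped to $[-n,n]$ and rounded to a multiple of $n^{-3}$.

**LEMMA 3.** *Consider an estimate of memory order $m<q/\alpha$ and the shape (17). Let $T\le n$. Let the gains and the weights $w_i$ be nonrandom, with $n^q/2\le c_i\le2n^q$ and $|w_i|\le1$ for $n-T<i\le n$. Then, for large $n$, the sum*
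$$\Lambda=\sum_{n-T<i\le n}w_iR(X_i)Z_i$$
*satisfies*
$$\|E(\Lambda\mid M_n,R^*)\|^2\le CTn^{-\lambda}\log^7n.\tag{18}$$

**PROOF.** The idea is to write the noise as a telescoping sum over resolutions, in which no single difference is visible from one observation.

Choose $3\le j_0\le j_1$ with $2^{j_0d}\asymp n^m$ and $2^{j_1\beta}\asymp n^q$. Put $\sigma_j=2^{j\beta}n^{-q}$ and
$$\zeta_{ij}=2^{j\beta}\xi_j(X_i)/c_i\quad(j_0\le j\le j_1),\qquad \zeta_{i,j_1+1}=Z_i,\qquad \delta_{ij}=\zeta_{i,j+1}-\zeta_{ij}.$$
Write $[U]=U-E(U\mid R)$. Since $R(X_i)=(Y_i-Z_i)/c_i$ and $E(\Lambda\mid R)=0$,
$$\Lambda=\sum_i\frac{w_i}{c_i}\big[Y_i\zeta_{ij_0}-Z_i^2\big]+\sum_{j=j_0}^{j_1}\Lambda_j,\qquad \Lambda_j=\sum_i\frac{w_i}{c_i}\big[Y_i\delta_{ij}\big].\tag{19}$$
The variables $Y_i/c_i$, $\zeta_{ij}/\sigma_j$ and $\delta_{ij}/\sigma_j$ are centred normal with bounded variances. The first sum in (19) has orthogonal terms, so its squared norm is at most $CT\sigma_{j_0}^2\le CTn^{2\alpha m-2q}\le CTn^{-\lambda}$.

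Fix $j$. Divide the dyadic cubes of side $2^{-j}$ into $4^d$ classes according to their indices modulo $4$. Consider one class $Q_1,\dots,Q_K$. The concentric cubes $3Q_k$ are disjoint and have volume $v=3^d2^{-jd}\le1/2$.

Let $\theta_k$ collect the coefficients of levels $j$ and $j+1$ whose functions in (17) do not vanish identically on $Q_k$. These functions are supported in $3Q_k$. Condition on all the remaining coefficients. Give $W_i=(X_i,Y_i)$ the label $k$ if $X_i\in3Q_k$, and the label $0$ if there is no such $k$. Then (a) holds.

Given also $X_i\in Q_k$, the pair $(\delta_{ij},Y_i)$ is jointly normal and $\delta_{ij}$ is centred. Both $\zeta_{ij}$ and $\zeta_{i,j+1}$ have covariance $1$ with $Y_i$. So $\delta_{ij}$ is conditionally independent of $Y_i$. By its symmetry, (b) holds for
$$s_i=\frac{w_iY_i\delta_{ij}}{c_i\sigma_j\log^2n}\,1\Big\{X_i\in\bigcup_kQ_k,\ |Y_i|\le c_i\log n,\ |\delta_{ij}|\le\sigma_j\log n\Big\}.$$
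For $j=j_1$ we use here that $Z_i=Y_i-c_iR(X_i)$ is a function of $W_i$ and $\theta_k$.

The enlarged states $(M_i,R^*)$, $n-T\le i\le n$, satisfy (c) with $S=O(n^m\log n)$. Apply Theorem 1 and add over the $4^d$ classes. The two truncations in $s_i$ cost less than any power of $n$, by the normal tail bound. Therefore
$$\|E(\Lambda_j\mid M_n,R^*)\|^2\le CT\,n^{m-2q}\,2^{j(2\beta-d)}\log^5n.$$
The factor $n^{m-2q}2^{j(2\beta-d)}$ is monotone in $j$. Its order is $n^{-2\alpha(q/\alpha-m)}$ at $j_0$ and $n^{-(q/\alpha-m)}$ at $j_1$. Both are at most $n^{-\lambda}$. There are $O(\log n)$ values of $j$, so (18) follows from the triangle inequality. ∎

**THEOREM 2.** *Let $0\le m\le\infty$ and $\gamma'>\gamma$. For every estimate of memory order $m$ there are a function $R\in C^\beta$ and gains $c_n\sim n^q$ satisfying (5) with the following property. If $t_n\equiv c_n$, the design is uniform and the noise is standard normal, then $n^{\gamma'}(\hat R_n-R_n(x))$ does not tend to zero in probability.*

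**PROOF.** Since $\gamma$ is continuous in $\beta$, we may increase $\beta$ slightly and keep $\gamma'>\gamma$. The shape (17) then belongs almost surely to the original Hölder class. By dominated convergence it suffices to disprove the convergence for this random shape and random admissible gains. There are two cases.

*The case $\gamma'>\gamma_2$.* This is the usual local argument (cf. Stone [16]). Take $c_i=i^q$. Choose $j$ with $2^{j(2\beta+d)}\asymp n^{1+2q}$ and $k$ with $\psi^2(2^jx-k)\ge2^{-d}$. Let $\psi_{jk}$ be the function multiplying $\xi_{jk}$ in $\xi_j$. Given the first $n$ observations and all other coefficients, $\xi_{jk}$ is normal with variance $(1+H)^{-1}$, where
$$H=2^{-2j\beta}\sum_{i\le n}c_i^2\psi_{jk}^2(X_i),\qquad EH\le C.$$
So $R_n(x)$ is conditionally normal. With probability at least $1/2$ its conditional standard deviation is at least $cn^q2^{-j\beta}\asymp n^{-\gamma_2}$. No estimate can then have error $o_P(n^{-\gamma_2})$.

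*The case $\gamma'>\gamma_1$.* Decreasing $\gamma'$ only strengthens the claim, so assume $\gamma_1<\gamma'<p$. Let $n$ run through the sufficiently large powers of $4$. Put
$$h_n=n^{-\gamma'},\qquad T_n=\lceil n^{p-\gamma'}\rceil,\qquad c_i=i^q+\sum_nu_n\big(1-|i-n|/T_n\big)^+,$$
where the $u_n$ are independent and uniform on $\{0,h_n\}$. From $\lambda\le2q$ and $p+q\le1$ we get $T_n=O(n^{2/3})$ and $h_n=o(n^q)$. Thus the perturbations have disjoint supports, $c_i\sim i^q$, and (5) holds.

Fix $n$ and all the other $u$'s. Let $P_u$ be the law obtained by setting $u_n=u\in[0,h_n]$. Given $R$, the derivative in $u$ of the log-likelihood of the first $n$ observations is $\Lambda$, with $T=T_n$ and $w_i=1-(n-i)/T_n$. Hence, for every event $A$ determined by $(M_n,R^*)$,
$$|P_{h_n}(A)-P_0(A)|=\Big|\int_0^{h_n}E_u(1_A\Lambda)\,du\Big|\le h_n\sup_u\|E_u(\Lambda\mid M_n,R^*)\|.$$
If $\lambda>0$, we apply Lemma 3. If $\lambda=0$, then (18) follows from $\|\Lambda\|^2\le CT_n$, even when $M_n$ is the whole sample. In either case the square of the right side is at most
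$$Ch_n^2T_nn^{-\lambda}\log^7n\le Cn^{3(\gamma_1-\gamma')}\log^7n\to0.$$
The bound is uniform in the other $u$'s. So the total variation distance between the laws of $(M_n,R^*)$ given $u_n=0$ and given $u_n=h_n$ tends to zero.

Suppose that the error were $o_P(h_n)$. Then $(\hat R_n-n^qR^*)/h_n$ would tend to zero in probability given $u_n=0$. Given $u_n=h_n$, it would tend in law to the nondegenerate normal variable $R(x)$. This is a contradiction, because the quantity is a function of $(M_n,R^*)$. ∎

## 5. Almost sure convergence

Now let $\gamma>0$ and $m<\infty$. Fix $0<\varepsilon\le\min(\gamma/3,q/\alpha)$, and let $n$ be a large power of $2$. Constants may depend on $\varepsilon$ and on the model.

The estimate is built from one operation, least squares combined with the median device of Nemirovsky and Yudin [11]. Take a cube $A\subset[0,1]^d$, a time interval $I$, and responses $\tilde Y_i$ for those $i\in I$ with $X_i\in A$. Let $\varphi$ be the vector of monomials up to a given degree, in coordinates that map $A$ onto the unit cube. Split $I$ into a fixed odd number, greater than $4/\varepsilon$, of nearly equal consecutive groups. In each group regress $\tilde Y_i$ on $\varphi(X_i)$. The coordinatewise median of the coefficient vectors defines a polynomial $\hat P$, which we call the *fit*. It needs only a fixed number of running sums. Undefined quotients and solutions are set to zero.

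**LEMMA 4.** *Let $L=|I||A|\ge n^\varepsilon$, and let $P$ be a polynomial of at most the given degree. Let $\nu_i$ be nonrandom functions of $(X_i,Z_i)$ with*
$$E(\nu_i\varphi(X_i)\mid X_i\in A)=0,\qquad E(\nu_i^2\mid X_i\in A)\le\sigma^2.$$
*Outside an event of probability $O(n^{-2})$, the inequalities $|\tilde Y_i-P(X_i)-\nu_i|\le b(1+|Z_i|)$ for all responses imply*
$$\sup_A|\hat P-P|\le C(b+n^\varepsilon\sigma L^{-1/2}).$$

**PROOF.** Consider one group, with sums over its indices for which $X_i\in A$. By (3) and Chebyshev's inequality, with probability $1-O(n^{-\varepsilon})$ the smallest eigenvalue of $L^{-1}\sum\varphi(X_i)\varphi(X_i)^\top$ is at least $c$, and
$$L^{-1}\sum(1+|Z_i|)\le C,\qquad \Big|L^{-1}\sum\nu_i\varphi(X_i)\Big|\le n^\varepsilon\sigma L^{-1/2}.$$
The normal equations then give the required bound for the coefficients of this group. These events are independent between groups. More than half of them occur, except with probability $O(n^{-2})$, and then the median obeys the same bound. ∎

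We now choose the parameters. Put $\mu=\min(m,q/\alpha)$ and
$$v=\begin{cases}n^{-q/\alpha},&\alpha\ge1/2,\\ n^{-\max(\mu,\varepsilon)},&\alpha<1/2,\end{cases}\qquad T=\lceil n^{p-\gamma_1}\rceil=O(n^{2/3}).$$
Let $B\ni x$ be a subcube of $[0,1]^d$ made of $N\asymp n^{(\mu-\varepsilon)^+}$ cubic cells of volume $v$. Thus a smooth shape is stored accurately on a small set, and a rough shape is stored coarsely on a large one. In both cases
$$|B|\le Cn^{-\varepsilon},\qquad v^\alpha\ge n^{-q},\qquad nv\ge n^{2\gamma_2},\qquad |B|\ge cn^{-\lambda-\varepsilon}(n^qv^\alpha)^2.\tag{20}$$
Since $p-\gamma_1-\lambda=2\gamma_1$, it follows that
$$T|B|\ge cn^{2\gamma_1-\varepsilon}(n^qv^\alpha)^2\ge n^{4\varepsilon}.\tag{21}$$
Let $A_0\ni x$ be a subcube of volume $n^{2\gamma_2-1}$. Then $n^q|A_0|^\alpha=n^{-\gamma_2}$.

The following procedure starts at time $n$ and supplies the estimates at times in $(2n,4n]$. Divide $(n,2n]$ into nearly equal stages $k=0,\dots,r$, where $r=\lceil1/\varepsilon\rceil$, and prolong stage $r$ to time $4n$. Cut each stage into windows of length between $T$ and $2T$. Put $\rho_0\equiv1$ on $B$.

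1. In each window of stage $k$, fit a constant on $B$ to the responses $Y_i/\rho_k(X_i)$. Call the result $\hat g_i$ for all $i$ in the next window of that stage.
2. In stage $k<r$, omitting its first window, fit a polynomial of degree $\ell$ on each cell of $B$ to the responses $Y_i/\hat g_i$. These polynomials, with values clipped to $[1/2,2]$, form $\rho_{k+1}$.
3. In stage $r$, from its second window until time $2n$, make the same fit on $A_0$. Let $\hat\rho$ be its value at $x$.
4. For $2n<i\le4n$, put $\hat R_i=0$ if the first constant fitted in stage $0$ has modulus below $n^q/\log n$. Otherwise put $\hat R_i=\hat g_i\hat\rho$.

All summands and stored results are clipped to $[-n^2,n^2]$ and rounded to multiples of $n^{-5}$. Two procedures run at any time, each with $O(N)$ registers of $O(\log n)$ bits. So the estimate has memory order $m$.

**THEOREM 3.** *Let $m<\infty$, $\gamma>0$ and $0<\varepsilon\le\min(\gamma/3,q/\alpha)$. For every model satisfying (3)–(6), the above estimate of memory order $m$ obeys, with probability one,*
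$$\hat R_n-R_n(x)=O(n^{2\varepsilon-\gamma}+\Delta_n).$$

**PROOF.** Consider the procedure started at $n$. It makes $O(n)$ fits. We apply Lemma 4 to each, conditionally on the observations before its stage. Discard the exceptional events, and also the event $\max_{i\le4n}|Z_i|>n$. Their total probability is $O(1/n)$, which is summable over powers of $2$. By the Borel–Cantelli lemma it suffices to argue outside these events.

All the responses used below are then $O(n)$. The eigenvalue bound in the proof of Lemma 4 shows that clipping and rounding add $O(n^{-4})$ to its conclusion. This is absorbed in every bound that follows.

Suppose that $R(x)=0$. Then $\sup_B|R|\le Cn^{-c}$. Lemma 4, with $P=0$ and $\nu_i=0$, shows that the first fitted constant is $O(n^{q-c}+1)$. Hence $\hat R_i=0=R_i(x)$.

Suppose now that $R(x)\ne0$. Let $\Delta=\sup_{i>n}\sup_y|t_i(y)-c_i|$. Let $\eta_k$ be the oscillation of $R/\rho_k$ on $B$, and put
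$$a_k=\int_B(R/\rho_k)f\Big/\int_Bf.$$
We prove by induction that
$$\sup_B|\rho_k-1|=o(1),\qquad \eta_k\le C(v^\alpha+n^{-k\varepsilon}).\tag{22}$$
This is clear for $k=0$. Assume it for $k$, so that $a_k=R(x)+o(1)$.

For a window of stage $k$ ending at $i_0$, use Lemma 4 with
$$P=c_{i_0}a_k,\qquad \nu_i=c_i\Big(\frac{R(X_i)}{\rho_k(X_i)}-a_k\Big)+\frac{Z_i}{\rho_k(X_i)}.$$
Here $\sigma\le C(n^q\eta_k+1)$ and $b\le C(Tn^{-p}+\Delta)$. Using (5) once more to pass to the next window, we get
$$|\hat g_i-c_ia_k|\le e_k:=C\Big(\frac{n^\varepsilon(n^q\eta_k+1)}{\sqrt{T|B|}}+n^{-\gamma_1}+\Delta\Big).\tag{23}$$
By (21), $e_k\le C(n^{q-\varepsilon}\eta_k+1)=o(n^q)$. Thus $|\hat g_i|\asymp n^q$. In particular, step 4 outputs $\hat g_i\hat\rho$. Moreover,
$$\Big|\frac{Y_i}{\hat g_i}-\frac{R(X_i)}{a_k}-\frac{Z_i}{c_ia_k}\Big|\le Cn^{-q}e_k(1+|Z_i|).$$

For a cube $A$ in step 2 or 3, use Lemma 4 with $\nu_i=Z_i/(c_ia_k)$ and with $P$ a Taylor polynomial of $R/a_k$. We obtain
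$$\sup_A|\hat P-R/a_k|\le C\big(|A|^\alpha+n^{-q}e_k+n^{\varepsilon-q}(n|A|)^{-1/2}\big).\tag{24}$$
For a cell of $B$, (20) shows that this is at most $C(v^\alpha+n^{-\varepsilon}\eta_k)=o(1)$. Since $R/a_k=1+o(1)$ on $B$, the clipping in step 2 is inactive, and (22) follows for $k+1$.

Because $n^{-r\varepsilon}\le n^{-q}\le v^\alpha$, we have $\eta_r\le Cv^\alpha$. Then (21) and (23) give $e_r\le C(n^{2\varepsilon-\gamma_1}+\Delta)$. Inequality (24) for $A_0$ gives
$$n^q|\hat\rho-R(x)/a_r|\le C(n^{\varepsilon-\gamma_2}+e_r).$$
Together with (23), this yields $|\hat g_i\hat\rho-t_i(x)R(x)|\le C(n^{2\varepsilon-\gamma}+\Delta)$ for $2n<i\le4n$. For these $i$ we have $\Delta\le\Delta_i$. ∎

When $\gamma>0$, Theorems 2 and 3 identify $\gamma$ as the best error exponent over the models with $\Delta_n=O(n^{-\gamma})$. They also give the threshold for consistency.

**THEOREM 4.** *Let $0\le m\le\infty$ and $q^*=\min\{\alpha,\ \alpha m+p\max(\alpha,1/2)\}$.*

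(i) *If $q<q^*$, some estimate of memory order $m$ satisfies $\hat R_n-R_n(x)\to0$ almost surely in every model obeying (3)–(6).*

(ii) *If $q>q^*$, then for every estimate of memory order $m$ there is such a model in which $\hat R_n-R_n(x)$ is not bounded in probability.*

**PROOF.** By (8), $\gamma$ has the sign of $q^*-q$. Part (i) follows from Theorem 3, where for $m=\infty$ we use memory order $q/\alpha$. Part (ii) follows from Theorem 2 with $\gamma<\gamma'<0$. ∎

## 6. Examples

The example in [9] has $t_n(y)=(1+\tau(y)/n)n^q$ with $\tau$ bounded. The conditions obtained there allow at most $q<1/3$ for convergence in probability and $q<1/6$ for almost sure convergence. For $0<q<1$ the example satisfies (5) and (6) with $p=1-q$ and $\Delta_n=O(n^{-p})$.

We take $p=1-q$ below. The negative statements concern all gains allowed by (5) with these exponents, not the single sequence $n^q$.

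*Lipschitz shapes on a square.* Here $\alpha=1/2$, and the threshold of Theorem 4 is
$$q=\min\Big\{\frac12,\ \frac{1+m}3\Big\}.$$
For every $q<1/3$, almost sure tracking is possible with $O(\log n)$ bits. For $q>1/3$, no estimate with $n^{o(1)}$ bits tracks all these models, even in probability. So the exponent $1/3$ of [9] is the exact limit for small memory, while $1/6$ can be raised to $1/3$. For $1/3<q<1/2$ tracking is still possible, and the critical amount of memory is $n^{3q-1}$ bits.

*Lipschitz shapes on an interval.* Here $\alpha=1$, and for $m<1$ the threshold is $q=(1+m)/2$. Every exponent $q<1$ can be tracked. Beyond $q=1/2$ the critical amount of memory is $n^{2q-1}$ bits.

Memory affects the rate even when (2) holds. On an interval with $q=1/4$, the best error exponent for Lipschitz shapes is $\min\{1/6+m/3,\ 1/4\}$. It equals $1/6$ for a fixed number of registers, and reaches its unrestricted value $1/4$ only at $m=1/4$.
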